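\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\Pmin}{P^{\min}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pred}{Pred}
\DeclareMathOperator{\Succ}{Succ}

\begin{document}
\title{Multi-Resource Scheduling of Monotonic Moldable Jobs under Precedence Constraints:\\ Ratio $d+1+\eps$ for Positive Allocations or Large Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The jobs of a scientific workflow compete for several kinds of resources, and can often be launched with different amounts of each. We consider makespan minimization for monotonic moldable jobs with arbitrary precedence constraints on $d$ resource types. Perotin, Sun and Raghavan obtained the ratio $1.619d+2.545\sqrt d+1$ when every capacity is at least 7. For every fixed $d$ and $\eps>0$, we give a deterministic polynomial-time $(d+1+\eps)$-approximation in two settings. In the first, the capacities are arbitrary and every job needs at least one unit of the scarcest type, as happens when allocations are positive. In the second, allocations may omit any types and every capacity is at least a threshold of order $(d/\eps)^5$. Under the $k$-partite hypothesis of Bazzi and Norouzi-Fard, the ratio $d+1-\eps$ is NP-hard to achieve in both settings. Our algorithm extends a recent single-resource algorithm of Jansen and Ohnesorge. Its main new component inserts jobs with vector allocations into a running schedule with almost no fragmentation. For unrestricted allocations and capacities of at least 7, we also prove the ratio $\frac76d+O(\log d)$.
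\end{abstract}

\section{Introduction}

A workflow on a High-Performance Computing (HPC) platform is usually described by a directed acyclic graph (DAG) of parallel jobs. The speed of a job depends on its number of cores, and also on the memory, cache and bandwidth that it receives. When jobs are \emph{moldable}, the scheduler chooses these amounts at launch and cannot revise them afterwards. A generous allocation shortens the paths through a job, but may hold back many other jobs.

Perotin, Sun and Raghavan~\cite{PSR} formulated this problem for $d$ resource types and monotonic jobs, with the makespan as objective. Let $\Pmin$ be the smallest capacity and $\phi$ the golden ratio. Their main theorem gives the ratio $\phi d+2\sqrt{\phi d}+1$ when $\Pmin\ge7$, which is about 7.83 for two types and 10.26 for three. They also obtained $d+O(d^{2/3})$ when $d\ge22$ and $\Pmin\ge d^{2/3}$. For $d=1$, Jansen and Ohnesorge~\cite{JO} have since shown that the approximation threshold is 2. We know of no later improvement for the general model with $d\ge2$.

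For monotonic jobs with explicitly listed execution times and an arbitrary DAG, this paper establishes the following.
\begin{itemize}
\item For fixed $d$ and $\eps$, the ratio $d+1+\eps$ is achievable in deterministic polynomial time, with no condition on the capacities, if every job needs a unit of the scarcest type. The same ratio is achievable for unrestricted allocations if $\Pmin$ is at least a threshold of order $(d/\eps)^5$ (Theorem~\ref{thm.main}).
\item For unrestricted allocations, a simpler algorithm strictly improves both bounds of~\cite{PSR} for general DAGs. It gives $\frac76d+O(\log d)$ if $\Pmin\ge7$, and $d+O(\sqrt{d\log d})$ for large $d$ if $\Pmin\ge\sqrt d$ (Theorem~\ref{thm.general}).
\item Under the $k$-partite hypothesis of~\cite{BN}, the ratio $d+1-\eps$ is NP-hard to achieve for every fixed $d$, even with positive allocations and large capacities (Theorem~\ref{thm.hard}).
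\end{itemize}

The design of our main algorithm comes from Jansen and Ohnesorge~\cite{JO}. For many processors, they choose starting times at random inside precomputed windows and keep a reserve for the jobs that do not fit. For few processors, they compute a partial timetable by dynamic programming and then insert the remaining jobs by list scheduling.

That last step does not carry over to several resources. With one resource, a job can always move to a single processor without increasing its work, and it then waits only when all processors are busy. Now take capacities $(3,300)$ and a job that takes time $\max(1,100/p^{(2)})$ under any positive allocation $p$. Its normalized work, summed over both types, is $2/3$ at $p=(1,100)$ and more than $33$ at $p=(1,1)$. Yet the economical allocation can be blocked while almost a third of the second resource is idle. We resolve this in Lemma~\ref{lem.insert}. We arrange that inserted jobs overlap only if they are nearly identical or have very different lengths. They can then be slowed down to fill the free capacity, at a negligible cost each time that capacity changes.

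Section~\ref{sec.related} discusses earlier work and Section~\ref{sec.models} sets up the model. Section~\ref{sec.alg} contains the main algorithm, Section~\ref{sec.general} the simpler one, and Section~\ref{sec.hard} the lower bound. Section~\ref{sec.concl} summarizes the results and lists what remains open.

\section{Related Work}\label{sec.related}

\subsection{Moldable Job Scheduling}

For monotonic jobs with precedence constraints on one resource, Lep\`ere et al.~\cite{LTW} obtained the ratio $3+\sqrt5$. They combined Skutella's rounding for time-cost tradeoffs~\cite{Sk}, a cap on the allocations, and Graham's list scheduling~\cite{Gr}. Jansen and Zhang~\cite{JZ} lowered the ratio to about 4.73. For convex work functions, Jansen and Ohnesorge~\cite{JO2} reached 2.8027 by averaging over thresholds and caps. In~\cite{JO}, they gave a $(2+\eps)$-approximation without convexity and proved that $2-\eps$ is NP-hard. The case $d=1$ is therefore settled, and our contribution concerns $d\ge2$.

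\subsection{Multi-Resource Scheduling}

The ratio $d+1$ is known in several models that involve no irrevocable choice of allocation. Garey and Graham~\cite{GG} proved it for independent rigid jobs, Jaffe~\cite{Ja} for precedence-constrained sequential jobs of prescribed types, and He et al.~\cite{He} for a malleable model. For independent moldable jobs, Sun et al.~\cite{Sun} gave a $2d$-approximation. For series-parallel graphs and trees, Perotin et al.~\cite{PSR} obtained ratios close to $\phi d+1$ and, for $d\ge4$, close to $d+2\sqrt{d-1}$, under conditions on the capacities. They also showed that list scheduling with local priorities cannot beat $d$.

On hybrid platforms, each job selects exactly one of the $d$ types. For sequential jobs, Chen~\cite{Ch} proved the ratio $1+\omega$, where $\omega\ge1$ solves $\omega-\ln\omega=d$, and he also treated moldable types. Fagnon et al.~\cite{FKLS} derived a lower bound of 3 for two types from the hypothesis of~\cite{BN}. These models do not let a job hold several types at once.

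\section{Models}\label{sec.models}

\subsection{Scheduling Model}

There is a set $V$ of $n$ jobs, and there are $d$ resource types with positive integer capacities $P^{(1)},\dots,P^{(d)}$. An \emph{allocation} is a nonzero integer vector $p$ with $0\le p^{(i)}\le P^{(i)}$. Its \emph{share} of type $i$ is $p^{(i)}/P^{(i)}$. Inequalities and rounding are applied to vectors componentwise.

\begin{assumption}[Explicit Execution Times]\label{as.explicit}
The input lists a time $t_j(p)\in\mathbb Q_{>0}\cup\{\infty\}$ for every job $j$ and allocation $p$. We call $p$ \emph{usable} for $j$ if this time is finite. Every job has a usable allocation.
\end{assumption}

\begin{assumption}[Monotonic Jobs \cite{PSR}]\label{as.mono}
If $p\le q$, then $t_j(q)\le t_j(p)$. If in addition $p$ and $q$ have the same zero entries, then
\[ t_j(p)\le\Big(\max_{i:\,p^{(i)}>0}q^{(i)}/p^{(i)}\Big)\,t_j(q). \]
\end{assumption}

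The definition of an allocation in~\cite{PSR} permits zero entries, while the algorithm there ranges over the $\prod_iP^{(i)}$ positive vectors. Our model covers both readings. We speak of \emph{positive allocations} if no usable allocation has a zero entry. The following condition is weaker.

\begin{definition}
An instance is \emph{anchored} if there is a type $i$ with $P^{(i)}=\Pmin$ such that every usable allocation of every job has $p^{(i)}\ge1$.
\end{definition}

Precedence constraints are given by a DAG on $V$. We write $j\prec j'$ if there is a nonempty path from $j$ to $j'$, and subsets of $V$ inherit this order. The strict predecessors and successors of $j$ form the sets $\Pred(j)$ and $\Succ(j)$. For $B\subseteq V$, the set ${\downarrow}B$ consists of $B$ and all its predecessors, and ${\uparrow}B$ consists of $B$ and all its successors.

\subsection{Problem Statement}

A schedule gives each job a usable allocation and a starting time. The job then runs without interruption. The schedule is \emph{valid} if no capacity is ever exceeded and no job starts before its predecessors complete. We minimize the makespan $T$, whose optimal value is $\Topt$.

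\subsection{Lower Bound on Optimal Makespan}

\begin{definition}
The \emph{size} of an allocation is $\|p\|=\sum_ip^{(i)}/P^{(i)}$. The \emph{area} of job $j$ under $p$ is $a_j(p)=\|p\|\,t_j(p)$.
\end{definition}

This is $d$ times the average area used in~\cite{PSR}. Consider the linear program (LP) with variables $Z$, $\theta_j\ge0$ and $y_{j,p}\ge0$ for usable $p$. Write $\bar t_j=\sum_py_{j,p}t_j(p)$ and $\bar a_j=\sum_py_{j,p}a_j(p)$. The LP minimizes $Z$ subject to
\begin{equation}\label{eq.lp}
\sum_py_{j,p}=1,\qquad \theta_j+\bar t_j\le\theta_{j'}\ \ (j\prec j'),\qquad \theta_j+\bar t_j\le Z,\qquad \sum_j\bar a_j\le dZ .
\end{equation}
From now on, $(Z,\theta,y)$ is an optimal solution.

\begin{lemma}\label{lem.lb}
The total area of an optimal schedule is at most $d\,\Topt$, and $Z\le\Topt$.
\end{lemma}
\begin{proof}
At any time, the sizes of the running jobs sum to at most $d$. Integrating gives the first claim. An optimal schedule therefore yields a feasible solution of~\eqref{eq.lp} with value $\Topt$.
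\end{proof}

\section{A Multi-Resource Scheduling Algorithm and Its Approximation Ratio}\label{sec.alg}

Let $0<\eps\le1$, and set
\[ \delta=\frac1{\lceil20(d+1)/\eps\rceil},\qquad P_0=\frac2{\delta^5}. \]
Section~\ref{sec.large} handles $\Pmin\ge P_0$, and Section~\ref{sec.small} handles anchored instances with $\Pmin<P_0$.

Both parts slow jobs down in the following way. Let $p$ be usable for $j$ and let $0<\lambda\le1$. Assumption~\ref{as.mono} gives $t_j(\lceil\lambda p\rceil)\le t_j(p)/\lambda$. To run $j$ \emph{at rate $\lambda$ with base allocation $p$} means to give it $\lceil\lambda p\rceil$ for exactly $t_j(p)/\lambda$ time units. We regard the job as running for this whole period, since an earlier completion does no harm. Its \emph{speed} is $\lambda\|p\|$, and we use two facts:
\begin{itemize}
\item the integral of its speed over its execution equals $a_j(p)$;
\item its share of any type is at most its speed plus $1/\Pmin$, and at most its speed if $\lambda=1$.
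\end{itemize}

\subsection{Large Capacities}\label{sec.large}

Suppose that $\Pmin\ge P_0$. We adapt the scheme of windows, random slots and a reserve from~\cite[Section 2.2]{JO}. There the windows come from a minimum-cost flow. We derive them from a logarithmic program of Eisenberg--Gale type~\cite{EG}, a tool previously applied to precedence constraints in~\cite{GGKS}.

\subsubsection{Phase 1: Windows and Resource Allocation}

Let $I_j=[\theta_j,\theta_j+\bar t_j)$ and $\bar A=\sum_j\bar a_j$. The endpoints of these intervals cut $[0,Z)$ into at most $2n+1$ \emph{cells}. Given a number $s_e$ for each cell $e$, write $s(I_j)=\sum_{e\subseteq I_j}s_e$.

\begin{lemma}\label{lem.stretch}
In polynomial time, we can find numbers $s_e>0$ such that $\sum_es_e\le(1+\delta)\bar A$ and
\begin{equation}\label{eq.cells}
\sum_{j:\,e\subseteq I_j}\frac{\bar a_j}{s(I_j)}\le1\qquad\text{for every cell }e.
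\end{equation}
\end{lemma}
\begin{proof}
On $s\ge0$, the function $\sum_j\bar a_j\ln s(I_j)-\sum_es_e$ tends to $-\infty$ when $s$ grows without bound or some $s(I_j)$ tends to $0$. It therefore has a maximizer $s^*$ with all $s^*(I_j)>0$. The partial derivatives at $s^*$ are nonpositive, which is~\eqref{eq.cells}. The derivative along the ray through $s^*$ vanishes, which gives $\sum_es^*_e=\bar A$.

For the computation, put $\gamma=\delta/3$ and $\xi=\gamma\bar A/(2n+1)$. Let $\psi$ interpolate $1/x$ linearly between the points $\xi(1+\gamma)^i$, $i\ge0$. On $[\xi,2\bar A]$, this function is convex, has polynomially many pieces, and satisfies $1/x\le\psi(x)\le(1+\gamma)/x$. Hence the system
\[ s_e\ge\xi,\qquad\sum_es_e\le(1+\delta)\bar A,\qquad\sum_{j:\,e\subseteq I_j}\bar a_j\,\psi(s(I_j))\le1 \]
can be written as an LP of polynomial size. The point $s_e=(1+\gamma)(s^*_e+\xi)$ is feasible, and every feasible point has the required properties.
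\end{proof}

Let $\beta=(1+\delta)/(1-3\delta)$, and lengthen every cell $e$ by $\beta s_e$. The interval $I_j$ becomes a \emph{window} $W_j$ of length $L_j=\bar t_j+\beta s(I_j)$. If $j\prec j'$, then $W_j$ lies before $W_{j'}$. The horizon becomes
\begin{equation}\label{eq.H}
H\le Z+\beta(1+\delta)\bar A\le\frac{(1+\delta)^2}{1-3\delta}\,(d+1)\,\Topt .
\end{equation}
Put $r_j=\bar a_j/(L_j-\bar t_j)$. By~\eqref{eq.cells},
\begin{equation}\label{eq.rates}
\sum_{j:\,\tau\in W_j}r_j\le1/\beta\qquad\text{at every time }\tau.
\end{equation}
The average of $t_j(p)+a_j(p)/r_j$ under the weights $y_{j,p}$ equals $L_j$. We can thus choose a base allocation $p_j$ whose time $t_j$ and area $a_j$ satisfy
\begin{equation}\label{eq.base}
t_j+a_j/r_j\le L_j .
\end{equation}
Integrating~\eqref{eq.rates} also gives $\sum_ja_j\le\sum_jr_jL_j\le H$. Let $\eta=\delta^4$, so that $1/\Pmin\le\delta\eta/2$.

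\begin{lemma}\label{lem.slots}
For every job $j$, we can compute a rate $\lambda_j$, an integer $1\le k_j\le n$ and a \emph{height} $h_j$ with the following properties. At rate $\lambda_j$, the job takes time at most $L_j/k_j$ and has share at most $h_j$ of every type. Moreover, $h_j/k_j\le(1+\delta)r_j+2\eta/n$, and $h_j\le2\eta$ unless $k_j=1$.
\end{lemma}
\begin{proof}
We first ignore the requirement $k_j\le n$.

Case (1): $\|p_j\|\le\eta$. Take $\lambda_j=1$, $h_j=\|p_j\|$ and $k_j=\lfloor L_j/t_j\rfloor\ge1$. By~\eqref{eq.base}, $k_j\ge(L_j-t_j)/t_j\ge h_j/r_j$.

Case (2): $\|p_j\|>\eta$. Let $v=a_j/L_j$, which is at most $\min(r_j,\|p_j\|)$ by~\eqref{eq.base}. Take $k_j=\max(1,\lfloor\eta/v\rfloor)$. Then $\eta/2\le k_jv\le\max(v,\eta)\le\|p_j\|$. At rate $\lambda_j=k_jv/\|p_j\|$, the job takes time $L_j/k_j$, and its shares are at most $k_jv+\delta\eta/2\le(1+\delta)k_jv$. Define $h_j$ to be this last quantity. If $k_j\ge2$, then $k_jv\le\eta$ and so $h_j\le2\eta$.

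In both cases, $h_j/k_j\le(1+\delta)r_j$. If $k_j>n$, replace it by $n$. The time bound still holds, and now $h_j/k_j\le2\eta/n$.
\end{proof}

\subsubsection{Phase 2: Scheduling with a Reserve}

Divide $W_j$ into $k_j$ equal half-open \emph{slots}. We select one slot per job and call its left endpoint $\sigma_j$. Let $F(\tau)$ be the total height of the jobs whose selected slots contain $\tau$. Job $j$ is \emph{rejected} if $F(\sigma_j)>1-\delta$, and \emph{accepted} otherwise.

\begin{lemma}\label{lem.reject}
In deterministic polynomial time, we can select the slots so that the rejected jobs have total area at most $2\delta^2H$.
\end{lemma}
\begin{proof}
Select the slots uniformly and independently. By~\eqref{eq.rates} and Lemma~\ref{lem.slots}, $\mathbb E F(\tau)\le1-3\delta+2\eta$ for every fixed $\tau$. Conditioning on the slot of $j$ raises this expectation by at most $2\eta$, because $k_j=1$ or $h_j\le2\eta$. Thus $E_j=\mathbb E[F(\sigma_j)\mid\sigma_j]\le1-3\delta+4\eta\le1-2\delta$.

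Given $\sigma_j$, the random terms of $F(\sigma_j)$ are independent, lie in $[0,2\eta]$, and have total mean at most 1. The conditional variance is therefore at most $2\eta$. The quantity
\[ \Psi=\delta^{-2}\sum_ja_j\big(F(\sigma_j)-E_j\big)^2 \]
bounds the rejected area from above, and $\mathbb E\Psi\le2\eta\delta^{-2}H=2\delta^2H$. After expansion, $\Psi$ is a sum of at most $n^3$ terms, each depending on at most three selections. Every selection has at most $n$ values, so the method of conditional expectations runs in polynomial time.
\end{proof}

\begin{lemma}\label{lem.large}
If $\Pmin\ge P_0$, a valid schedule with $T\le(1+20\delta)(d+1)\Topt$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
A clock moves from $0$ to $H$ at unit speed, except when it is paused. Running jobs continue during pauses. When the clock reaches $\sigma_j$, job $j$ starts at rate $\lambda_j$ if it is accepted, and joins a queue if it is rejected.

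Whenever the running rejected jobs have total speed at most $\delta/4$ and the queue is nonempty, we start its next job $j$ at rate $\min(1,\delta/(4\|p_j\|))$. The clock is paused while the queue is nonempty or a rejected job runs at a rate below 1.

Every job starts while the clock reads $\sigma_j$ and completes by the time the clock reaches the end of its slot. Indeed, either its duration is at most $L_j/k_j$, or the clock is paused throughout its execution. The precedence constraints therefore hold.

Among the accepted jobs whose slots contain a given clock value, take one with the largest $\sigma_j$. All these slots contain $\sigma_j$, so the total height of these jobs is at most $1-\delta$. Each rejected job has speed at most $\delta/4$, with equality if its rate is below 1. Its shares are thus at most twice its speed. The total speed of the rejected jobs never exceeds $\delta/2$, so together they use a share of at most $\delta$. Hence the capacities hold.

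During a pause, the rejected jobs have total speed at least $\delta/4$. By Lemma~\ref{lem.reject}, the pauses last at most $8\delta H$ in total. The claim follows from~\eqref{eq.H}, since $(1+8\delta)(1+\delta)^2\le(1+20\delta)(1-3\delta)$ for $\delta\le1/20$.
\end{proof}

\subsection{Anchored Instances with a Small Capacity}\label{sec.small}

Suppose now that the instance is anchored and $m=\Pmin<P_0$. The other capacities may be arbitrarily large. At most $m$ jobs run at once, and every usable allocation has size at least $1/m$. We use the integers
\[ N=(1+dm/\delta)^d,\qquad M=2m/\delta^2,\qquad K=NM^2,\qquad g=6K+2m/\delta,\qquad k=4mdg/\delta, \]
all of which are bounded in terms of $d$ and $\eps$.

\subsubsection{Phase 1: Resource Allocation and Timetable}

We first give every job an economical allocation from a short list. Let $\gamma=\delta/(dm)$. The list consists of the allocations whose $i$-th entry, for each $i$, has the form $\lfloor z\gamma P^{(i)}\rfloor$ with $z\in\{0,\dots,1/\gamma\}$. It has at most $N$ members. Let $q_j$ be a member of least area for $j$. Define $b_j=a_j(q_j)$ and the \emph{weight} $w_j=t_j(q_j)$.

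Any usable $p$ can be rounded up to a member $q$ of the list with $\|q\|\le\|p\|+d\gamma\le(1+\delta)\|p\|$, and this does not increase the time. Hence
\begin{equation}\label{eq.list}
w_j/m\le b_j\le(1+\delta)\,a_j(p)\qquad\text{for every usable }p.
\end{equation}
For $O\subseteq V$, let $w(O)$ be its total weight and $\kappa(O)$ the largest weight of a chain in $O$. Running the jobs one by one, and using~\eqref{eq.list} with Lemma~\ref{lem.lb}, we get
\begin{equation}\label{eq.weight}
\Topt\le w(V)\le2md\,\Topt .
\end{equation}

The multiples of $u=\delta\,w(V)/(2mdn)$ in $[0,w(V)+nu]$ are the \emph{grid points}. There are $O(mdn/\delta)$ of them. A \emph{record} for job $j$ consists of a usable allocation $p_j$ and an interval $[S_j,C_j)$ between grid points whose length is $u\lceil t_j(p_j)/u\rceil$.

\begin{definition}[Timetable, after \cite{JO}]
In a \emph{timetable} of horizon $H$, every job is either \emph{retained}, with a record inside $[0,H]$, or \emph{labelled} with a grid point $S_j=C_j\in[0,H]$. The records respect the capacities, and $j\prec j'$ implies $C_j\le S_{j'}$. With $O_c$ denoting the set of jobs labelled $c$, we put
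\[ A=\sum_{j\text{ retained}}a_j(p_j)+\sum_{j\text{ labelled}}b_j,\qquad D=\sum_c\kappa(O_c). \]
\end{definition}

The next two lemmas adapt the decomposition of~\cite[Section 2.1]{JO}. We give full proofs because our allocations are vectors and our cuts are chosen differently.

\begin{lemma}\label{lem.peel}
Let $R\subseteq V$ have all weights at most $\omega$. There is a set $B\subseteq R$ with $|B|\le k^2$ such that $O=R\setminus{\uparrow}B$ satisfies $\kappa(O)\le(\omega+w(O))/k$. The same holds with ${\downarrow}B$ in place of ${\uparrow}B$.
\end{lemma}
\begin{proof}
Ignore the capacities and start every job of $R$ as early as possible, with its weight as its duration. Let $B_\tau$ be the jobs running at time $\tau$, and $O_\tau$ those completed by $\tau$. Every job that has not started has a running predecessor. Thus $O_\tau=R\setminus{\uparrow}B_\tau$, and clearly $\kappa(O_\tau)\le\tau$.

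If $|B_\tau|\le k^2$ for some $\tau\le\omega/k$, take $B=B_\tau$. Otherwise, take $B=B_\tau$ for the first time $\tau$ with $|B_\tau|\le k$. Then $\tau>\omega/k$, and the total processing done by time $\tau$ is at least $k^2(\omega/k)+k(\tau-\omega/k)$. At most $k\omega$ of it belongs to $B_\tau$, so $w(O_\tau)\ge k\tau-\omega$, as required. Reversing the order proves the last statement.
\end{proof}

\begin{lemma}[Timetable Bound]\label{lem.dp}
For fixed $d$ and $\eps$, we can compute in polynomial time a timetable with
\[ H+gD+(1+3\delta)A\le(1+5\delta)(d+1)\,\Topt . \]
\end{lemma}
\begin{proof}
\emph{The dynamic program.} A \emph{simple down-set} is either $V$ or a union of at most $k^2+2m$ sets of the form $\Pred(x)$ or ${\downarrow}\{x\}$. Simple up-sets are defined symmetrically. A \emph{simple set} is the intersection of a simple down-set and a simple up-set.

A \emph{state} $(l,r,U,X)$ consists of grid points $l\le r$, a simple set $U$, and a set $X$ of at most $2m$ records of distinct jobs outside $U$. We identify records with their jobs. The task in this state is to retain or label the jobs of $U$ inside $[l,r]$. Together with $X$, they must satisfy the precedence inequalities on $U\cup X$ and the capacities on $[l,r)$. If $U=\emptyset$, the value of the state is $0$ when $X$ meets these conditions, and $\infty$ otherwise.

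If $U\ne\emptyset$, a \emph{split} chooses a grid point $c\in[l,r]$, a nonempty set $Y$ of at most $m$ records inside $[l,r]$ for distinct jobs of $U$, and disjoint simple sets $U_L,U_R\subseteq U\setminus Y$. The set $O$ of the remaining jobs of $U$ receives label $c$. The children are $(l,c,U_L,X_L)$ and $(c,r,U_R,X_R)$, where
\[ X_L=\{x\in X\cup Y:S_x<c\},\qquad X_R=\{x\in X\cup Y:C_x>c\}. \]
Give the jobs of $U_L$, $O$ and $U_R$ the provisional intervals $[l,c]$, $[c,c]$ and $[c,r]$. The split is \emph{admissible} if $|X_L|,|X_R|\le2m$ and every pair $j\prec j'$ in $U\cup X$ passes the following test: either both jobs occur in a common child, or the interval of $j$ ends no later than that of $j'$ begins. The cost of the split is
\[ g\,\kappa(O)+(1+3\delta)\Big(\sum_{j\in Y}a_j(p_j)+\sum_{j\in O}b_j\Big). \]
The value of the state is the minimum, over admissible splits, of this cost plus the values of the two children.

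There are polynomially many states and splits, and $|U|$ decreases at every split. By induction, solutions of the children combine into a solution of the parent. The capacities hold because each child receives all records that meet its time interval. Each precedence inequality is enforced by a child or by the test. Since $\kappa$ is subadditive, a finite value of $(0,H,V,\emptyset)$ yields a timetable for which $gD+(1+3\delta)A$ is at most that value. We try every grid point $H$ and minimize $H$ plus the value.

\emph{A reference schedule.} Take an optimal schedule, and order $j$ before $j'$ if $j$ completes by the start of $j'$. Keep the allocations, round all durations up to multiples of $u$, and start every job as early as this order permits. Jobs that now run together overlapped pairwise before, and hence ran at a common time. The new schedule is therefore valid. Its makespan is $H^*\le\Topt+nu\le(1+\delta)\Topt$. In the rest of the proof, all records and all times $S_j,C_j$ are taken from this schedule.

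\emph{Splits that follow the reference schedule.} Starting at $(0,H^*,V,\emptyset)$, we maintain two invariants.
\begin{itemize}
\item[(I1)] The jobs of $U$ run inside $[l,r]$. Every $x\in X$ satisfies $S_x<r$ and $C_x>l$, and also $S_x\le l$ or $C_x\ge r$.
\item[(I2)] $U=U^-\cap U^+$, where $U^-$ is a simple down-set containing $\Pred(x)$ for all $x\in X$ with $S_x>l$, and $U^+$ is a simple up-set containing $\Succ(x)$ for all $x\in X$ with $C_x<r$.
\end{itemize}
By (I1), every job of $X$ runs at time $l$ or just before $r$, so $|X|\le2m$.

Let $j^*$ be a heaviest job of $U$. Choose $c=S_{j^*}$ and $Y=\{j\in U:S_j\le c<C_j\}$, which determines $X_L$ and $X_R$. Define
\begin{align*}
F^-&=\bigcup_{x\in X_L,\ S_x>l}\Pred(x), & R^-&=\{j\in U:C_j\le c\}\setminus F^-,\\
F^+&=\bigcup_{x\in X_R,\ C_x<r}\Succ(x), & R^+&=\{j\in U:S_j>c\}\setminus F^+.
\end{align*}
Apply Lemma~\ref{lem.peel} with $\omega=w_{j^*}$, in its downward form to $R^-$ and in its upward form to $R^+$. Call the resulting sets $B^-$ and $B^+$, and put
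\[ U_L=(F^-\cup{\downarrow}B^-)\cap U^+,\qquad U_R=U^-\cap(F^+\cup{\uparrow}B^+). \]
By (I2) and $Y\cup B^-\subseteq U^-$, the simple down-set $F^-\cup{\downarrow}B^-$ is contained in $U^-$. All its jobs complete by time $c$. So $U_L=U\cap(F^-\cup{\downarrow}B^-)$ is a down-set of $U$ whose jobs complete by $c$. Likewise, $U_R$ is an up-set of $U$ whose jobs start after $c$. Invariant (I1) now follows for both children from the definitions of $Y$, $X_L$ and $X_R$.

For the left child, the first half of (I2) holds by the choice of $F^-$. The second half is inherited, because any $x\in X_L$ with $C_x<c$ belongs to $X$. The right child is symmetric.

To check admissibility, consider a pair $j\prec j'$.
\begin{itemize}
\item If both jobs have records, they pass because the reference schedule is valid.
\item If neither has a record and they share no child, then $j\notin U_R$ and $j'\notin U_L$. The interval of $j$ ends at $c$, where that of $j'$ begins.
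\item Suppose that only $j'$ has a record. Then $S_{j'}\ge C_j>l$. If $S_{j'}<c$, then $j\in F^-$ and both jobs occur in the left child. If $S_{j'}\ge c$, then either both occur in the right child, or the interval of $j$ ends at $c$.
\item The case in which only $j$ has a record is symmetric.
\end{itemize}
The final states, with $U=\emptyset$, have value $0$.

\emph{The total cost.} Each split labels the set $O=(R^-\setminus{\downarrow}B^-)\cup(R^+\setminus{\uparrow}B^+)$, so $\kappa(O)\le(2w_{j^*}+w(O))/k$. A job leaves $U$ permanently once it is labelled or serves as $j^*$. By~\eqref{eq.weight}, the terms $g\,\kappa(O)$ therefore sum to at most $2g\,w(V)/k\le\delta\,\Topt$. By~\eqref{eq.list} and Lemma~\ref{lem.lb}, the areas sum to at most $(1+\delta)d\,\Topt$. Adding $H^*$ gives at most
\[ \big(1+2\delta+(1+3\delta)(1+\delta)d\big)\Topt\le(1+5\delta)(d+1)\Topt . \qedhere \]
\end{proof}

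\subsubsection{Phase 2: Inserting the Labelled Jobs}

Fix a label $c$ and write $O=O_c$. We first lay out $O$ on an auxiliary time axis of length $6K\kappa(O)$.

For $j\in O$, let $\alpha_j=\kappa(O\cap\Pred(j))$. The windows $[6K\alpha_j,\,6K(\alpha_j+w_j))$ lie on this axis and respect the precedence order. The \emph{scale} $\Delta_j$ is the integer power of two with $\Delta_j/2<w_j\le\Delta_j$. The window of $j$ is longer than $3K\Delta_j$. It therefore contains an interval $[z_j,z_j+K\Delta_j)$ in which $z_j$ is an \emph{odd} multiple of $K\Delta_j$. Note that $z_j$ determines $\Delta_j$.

Group the jobs by the pair $(z_j,q_j)$. The jobs of a group are incomparable, because their windows intersect. A group with at least $M$ jobs forms one \emph{item}, called a \emph{bundle}. In a smaller group, each job forms its own item, called a \emph{single}. At most $NM$ items have a given point $z$, and they have a common scale $\Delta$. Give them distinct intervals
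\[ [z+i\Delta,\ z+(i+1)\Delta),\qquad i\in\{0,\dots,NM-1\}. \]
These lie in $[z,z+K\Delta)$, and hence in the windows of the jobs concerned.

\begin{lemma}[Separation]\label{lem.sep}
If two distinct items of scales $\Delta\le\Delta'$ have intersecting intervals, then the first interval is contained in the second, and $\Delta<\Delta'/M$.
\end{lemma}
\begin{proof}
Let $z$ and $z'$ be their points. Items of equal scale have disjoint intervals, since their points are equal or at least $2K\Delta$ apart. So $\Delta'\ge2\Delta$. Both intervals are dyadic, which gives the containment.

The point $z'$ is an even multiple of $K\Delta$ and $z$ is an odd one, so $|z-z'|\ge K\Delta$. If $z<z'$, the first interval would end by $z'$ and miss the second. Hence $z'+K\Delta\le z<z'+NM\Delta'$. The claim follows from $K=NM^2$.
\end{proof}

\paragraph{Serving an item.} Consider an item whose jobs have allocation $q$. We serve it while some other jobs, called the \emph{background}, are running at rate 1. No job outside the item starts during the service. The service proceeds in rounds. At the beginning of a round, no job of the item is running. Let $f$ be the vector of free resources at that moment, and let
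\[ \Lambda=\min_{i:\,q^{(i)}>0}f^{(i)}/q^{(i)} . \]
\begin{enumerate}
\item If the item is a single and $\Lambda\ge1$, start its job at rate 1. The service ends at once, and the job joins the background.
\item Otherwise, open $\lfloor\Lambda\rfloor$ \emph{lanes} of rate 1. If $\Lambda-\lfloor\Lambda\rfloor\ge\delta$, also open one lane of rate $\Lambda-\lfloor\Lambda\rfloor$. Whenever a lane is free, it takes an unstarted job of the item and runs it at the rate of the lane, with base allocation $q$.
\item Once a background job completes, the lanes take no further jobs, and the round ends as soon as they are empty. The service ends as soon as all jobs of the item are complete.
\end{enumerate}
Together the lanes use at most $\lceil\Lambda q\rceil\le f$, so the capacities hold. If no lane is opened, then $\Lambda<1$, so the background is nonempty and the round just waits for a completion. Every round thus ends the service or contains a completion.

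\begin{lemma}[Insertion Bound]\label{lem.insert}
Any timetable can be converted in polynomial time into a valid schedule with
\[ T\le H+gD+(1+3\delta)A . \]
\end{lemma}
\begin{proof}
\emph{The schedule.} An outer clock moves from $0$ to $H$ at unit speed. At a label $c$, it pauses while $O_c$ is executed. A retained job $j$ starts at rate 1 when the outer clock reads $S_j$, after the pause at that point if there is one. Running jobs continue during pauses. So job $j$ completes by the time the clock reaches $C_j$, and the retained jobs respect the capacities.

To execute $O=O_c$, an inner clock traverses the auxiliary axis at unit speed. At the left endpoint of an item's interval, it pauses while that item is served. Items with the same left endpoint are served in order of decreasing scale.

Every job of $O$ completes by the time the inner clock reaches the right endpoint of its item's interval. Indeed, it either completes during the service, or starts at rate 1 and has $w_j\le\Delta_j$. The precedence constraints within $O$ therefore hold, and all of $O$ is complete when the inner clock stops. The other precedence constraints follow from the timetable.

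Consider the service of an item of scale $\Delta$. Its background consists of retained jobs and of singles served earlier whose intervals contain the current value of the inner clock. Such a single cannot have a smaller scale. Otherwise, by Lemma~\ref{lem.sep}, it would have the same left endpoint and would be served later. The same lemma then shows that every background single $j'$ satisfies
\begin{equation}\label{eq.bg}
\Delta<\Delta_{j'}/M<2w_{j'}/M .
\end{equation}

\emph{Productive time.} Call a moment of a round \emph{productive} if all its lanes are busy and no background job has yet completed in this round. Let type $i$ attain the minimum that defines $\Lambda$. At a productive moment, the background holds $P^{(i)}-f^{(i)}$ units of type $i$, and the rates of the lanes sum to at least $\Lambda-\delta$. The total speed of the running jobs is therefore at least
\[ \frac{P^{(i)}-f^{(i)}}{P^{(i)}}+(\Lambda-\delta)\frac{q^{(i)}}{P^{(i)}}=1-\delta\,\frac{q^{(i)}}{P^{(i)}}\ge1-\delta . \]
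The total speed integrates to $A$ over the whole schedule. So the productive moments of all services have total length at most $A/(1-\delta)\le(1+2\delta)A$.

\emph{The remaining service time.} The unproductive part of a round is a final period in which the lanes only finish jobs already started. It lasts at most $\Delta/\delta$. We charge it according to the event that begins it, using $2w_j/(M\delta)=\delta w_j/m\le\delta b_j$.

Case (1): A lane finds no unstarted job. This happens only in the last round of an item. A single has at most one lane, so for a single the period is empty. A bundle has at least $M$ jobs of weight above $\Delta/2$. Thus $\Delta/\delta\le\sum_j2w_j/(M\delta)\le\delta\sum_jb_j$, where the sums range over the bundle.

Case (2): A background single $j'$ completes. By~\eqref{eq.bg}, $\Delta/\delta\le2w_{j'}/(M\delta)\le\delta b_{j'}$.

Case (3): A retained job completes. No retained job starts during the execution of $O_c$, so this happens at most $m$ times per label. Each period has length at most $2\kappa(O_c)/\delta$.

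Every labelled job is charged at most once in Cases (1) and (2), for a total of at most $\delta A$. Case (3) contributes at most $2mD/\delta$. The outer clock moves for time $H$, and the inner clocks for time $6KD$. Adding these terms to the productive time proves the bound. There are $O(n)$ items and rounds, so the construction takes polynomial time.
\end{proof}

\subsection{Approximation Results}

\begin{theorem}\label{thm.main}
Fix $d\ge1$ and $0<\eps\le1$. Under Assumptions~\ref{as.explicit} and~\ref{as.mono}, there is a deterministic polynomial-time algorithm that achieves
\[ \frac{T}{\Topt}\le d+1+\eps \]
for any precedence graph, provided that at least one of the following holds:
\begin{itemize}
\item[(a)] the instance is anchored, for example because allocations are positive;
\item[(b)] $\Pmin\ge2\lceil20(d+1)/\eps\rceil^5$.
\end{itemize}
\end{theorem}
\begin{proof}
If (b) holds, apply Lemma~\ref{lem.large}. Otherwise the instance is anchored and $\Pmin<P_0$. Compute the timetable of Lemma~\ref{lem.dp} and convert it by Lemma~\ref{lem.insert}. In both cases the ratio is at most $(1+20\delta)(d+1)\le d+1+\eps$.
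\end{proof}

Under (b), the running time is polynomial in the input length and $1/\eps$, even if $d$ is not fixed. In the other case, the degree of the polynomial depends on $d$ and $\eps$ and is very large.

\section{Improved Approximation Results for Unrestricted Allocations}\label{sec.general}

Theorem~\ref{thm.main} does not cover instances in which the scarcest type has a small capacity and some job can do without it. For these, we refine the two-phase algorithm of~\cite{PSR}. First, we scale all entries of a capped allocation together, which weakens the condition on $\Pmin$. Second, we average over rounding thresholds, an idea taken from~\cite{Sk,JO2,Ch}.

\begin{theorem}\label{thm.general}
Let $1/\Pmin\le\mu\le1/2$ and $\nu=\max\big(1,\frac1\mu-\frac1{1-\mu}\big)$. Under Assumptions~\ref{as.explicit} and~\ref{as.mono}, a deterministic polynomial-time algorithm achieves, for every $\rho\in(0,1)$,
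\[ \frac{T}{\Topt}\le\frac1{1-\rho}\Big(\nu\ln\frac1\rho+\frac d{1-\mu}\Big). \]
\end{theorem}
\begin{proof}
First fix any base allocations $p_j$, with total area $A$ and longest path $C$. Run job $j$ at the largest rate $\lambda_j\le1$ for which $\lambda_jp_j^{(i)}\le\lceil\mu P^{(i)}\rceil$ for all $i$. Then $\lambda_j\ge\mu$.

We claim that every share of $j$ is at most its speed. This is clear if $\lambda_j=1$. Otherwise, some type $i_0$ has $\lambda_jp_j^{(i_0)}=\lceil\mu P^{(i_0)}\rceil$. This type needs no rounding, and it contributes at least $\mu$ to the speed. For $i\ne i_0$, the share is at most $\lambda_jp_j^{(i)}/P^{(i)}+1/P^{(i)}$. This is at most the speed, because $1/P^{(i)}\le\mu$.

Apply list scheduling, that is, start any ready job as soon as it fits. Trace a path backwards from a job that completes last, always moving to a predecessor that completes last. At every time, some job of this path is running, or is ready but does not fit. In the latter case, some type has a free share below $\mu$, so the total speed $v(\tau)$ exceeds $1-\mu$. Now
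\[ T=\frac A{1-\mu}+\int_0^T\Big(1-\frac{v(\tau)}{1-\mu}\Big)d\tau . \]
The times when the path waits contribute at most zero to the integral. A path job with $\lambda_j=1$ contributes at most $t_j(p_j)$. One with $\lambda_j<1$ contributes at most $\frac{t_j(p_j)}\mu\big(1-\frac\mu{1-\mu}\big)\le\nu\,t_j(p_j)$. Hence
\begin{equation}\label{eq.listbound}
T\le\nu C+A/(1-\mu).
\end{equation}

It remains to choose the base allocations. For each job, sort the usable allocations by nondecreasing time, and lay out their weights $y_{j,p}$ as consecutive subintervals of $[0,1)$. For $x\in[0,1)$, let $p_j(x)$ be the allocation whose subinterval contains $x$. Then $t_j(p_j(x))\le\bar t_j/(1-x)$ and $\int_0^1a_j(p_j(x))\,dx=\bar a_j$. Choose one common $x$ uniformly from $[0,1-\rho]$. By~\eqref{eq.lp},
\[ \mathbb E\,C\le\frac{\ln(1/\rho)}{1-\rho}\,Z,\qquad\mathbb E\,A\le\frac{dZ}{1-\rho}. \]
By~\eqref{eq.listbound} and Lemma~\ref{lem.lb}, some $x$ achieves the stated ratio. The values $x\in[0,1)$ give only polynomially many different choices, and we try them all.
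\end{proof}

For $\mu<1/2$, the analysis in~\cite{PSR} gives $\frac\nu\rho+\frac d{(1-\mu)(1-\rho)}$ and requires $\Pmin\ge1/\mu^2$. Since $\ln(1/\rho)<(1-\rho)/\rho$, Theorem~\ref{thm.general} is strictly stronger for every such choice of parameters. If $\Pmin\ge7$, the values $\mu=1/7$ and $\rho=1/(d+1)$ give $\frac76d+O(\log d)$. If $d$ is large and $\Pmin\ge\sqrt d$, the values $\mu=\sqrt{(\ln d)/d}$ and $\rho=1/(d+1)$ give $d+O(\sqrt{d\log d})$.

\section{Conditional Lower Bound}\label{sec.hard}

We use the following unproved assumption of Bazzi and Norouzi-Fard~\cite[Hypothesis 5]{BN}.

\begin{hypothesis}[$k$-Partite Hypothesis]\label{hyp}
For all $\zeta,\zeta'>0$ and all integers $k,Q>1$, consider graphs with layers $V_1,\dots,V_k$ of equal size $n_0$ and with edges only between consecutive layers. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item YES: Each $V_\ell$ has a partition into parts $V_{\ell,0},\dots,V_{\ell,Q-1}$ of size at least $(1-\zeta)n_0/Q$, such that an edge between $V_{\ell,q}$ and $V_{\ell+1,q'}$ implies $q\le q'$.
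\item NO: Any two sets of at least $\zeta'n_0$ vertices each, taken from consecutive layers, are joined by an edge.
\end{itemize}
\end{hypothesis}

Our reduction follows those of~\cite{BN,FKLS}, which alternate layers that load a resource with layers that only cause delay.

\begin{theorem}\label{thm.hard}
Assume Hypothesis~\ref{hyp}. For every fixed $d\ge1$ and $0<\eps<1$, it is NP-hard to approximate the makespan within $d+1-\eps$. This holds for monotonic jobs with positive allocations, even if $\Pmin$ exceeds any prescribed constant.
\end{theorem}
\begin{proof}
Take a large constant $Q$, and set $k=Q(d+1)$, $\zeta=1/Q^2$ and $\zeta'=1/Q$. The vertices become jobs, and every edge is directed towards the later layer. Every type has capacity $P=kn_0(Q+2)$. Let $B=kQ^2$.

Divide the layers into $Q$ blocks of $d+1$ consecutive layers. For $1\le i\le d$, a job in the $i$-th layer of a block takes time $\max(1,B/p^{(i)})$ under a positive allocation $p$. A job in the last layer of a block takes time $Q$ under every positive allocation. Allocations with a zero entry are unusable. These jobs are monotonic, and their tables have polynomial size because $d$ is fixed.

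Case (1): YES. Every part has at most $(1+1/Q)n_0/Q$ jobs. In block $r\in\{0,\dots,Q-1\}$, start part $q$ of the $i$-th layer at time $r(Q+d)+q+i-1$, for $1\le i\le d+1$. A job in the $i$-th layer with $i\le d$ receives $B$ units of type $i$, and all other allocation entries are 1. Part $q$ of each layer ends exactly when part $q$ of the next layer starts, so the precedence constraints hold. At any time, at most one running part uses $B$ units of type $i$ per job. The usage of that type is thus at most $B(1+1/Q)n_0/Q+kn_0=P$. The makespan is at most $Q(Q+d+1)$.

Case (2): NO. In any valid schedule, let $\tau_\ell$ be the $\lceil n_0/Q\rceil$-th smallest starting time in $V_\ell$, and let $\tau_{k+1}=T$. Fewer than $n_0/Q$ jobs of $V_\ell$ start before $\tau_\ell$. Also, fewer than $n_0/Q$ complete after $\tau_{\ell+1}$. This is trivial for $\ell=k$. For $\ell<k$, one of them would otherwise precede a job of $V_{\ell+1}$ that starts by $\tau_{\ell+1}$. So at least $(1-2/Q)n_0$ jobs of $V_\ell$ run entirely inside $[\tau_\ell,\tau_{\ell+1}]$.

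For the last layer of a block, this gives $\tau_{\ell+1}-\tau_\ell\ge Q$. In the $i$-th layer with $i\le d$, every job has $p^{(i)}t_j(p)\ge B$, so
\[ \tau_{\ell+1}-\tau_\ell\ge\frac{(1-2/Q)n_0B}P=\frac{Q(Q-2)}{Q+2}\ge Q-4 . \]
Hence $T\ge Q(d+1)(Q-4)$.

The gap between the two cases is at least $(d+1)(Q-4)/(Q+d+1)$, which tends to $d+1$ as $Q$ grows. The capacity $P$ grows with $Q$ as well.
\end{proof}

\section{Conclusion}\label{sec.concl}

For monotonic moldable jobs on a fixed number $d$ of resource types, we have obtained the ratio $d+1+\eps$ on anchored instances and on instances with large capacities. Under Hypothesis~\ref{hyp} and $\mathrm P\ne\mathrm{NP}$, the value $d+1$ is the exact approximation threshold for both classes. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\caption{Ratios for monotonic jobs on general DAGs. In the first two rows, $d$ and $\eps$ are fixed.}\label{tab}
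\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Allocations & Capacities & Ratio in \cite{PSR} & This paper\\
\hline\hline
positive, or anchored & any & $\phi d+2\sqrt{\phi d}+1$ if $\Pmin\ge7$ & $d+1+\eps$\\
unrestricted & $\Pmin\ge P_0$ & $\phi d+2\sqrt{\phi d}+1$, or $d+O(d^{2/3})$ & $d+1+\eps$\\
unrestricted & $\Pmin\ge7$ & $\phi d+2\sqrt{\phi d}+1$ & $\frac76d+O(\log d)$\\
unrestricted, large $d$ & $\Pmin\ge\sqrt d$ & $d+O(d^{2/3})$ if $\Pmin\ge d^{2/3}$ & $d+O(\sqrt{d\log d})$\\
\hline
\end{tabular}
\end{table}

Three questions are not answered here. The first is the best ratio for instances that have a small capacity and are not anchored. The second is whether the dynamic program can be replaced by a practical method. The third is whether Theorem~\ref{thm.hard} can be proved without Hypothesis~\ref{hyp}, as Jansen and Ohnesorge~\cite{JO} did for $d=1$.

\end{document}
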